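\documentclass[conference,10pt]{IEEEtran}

\usepackage{amssymb,amsmath,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Age-Optimal Scheduling of Sensing and Retransmissions Without Feedback or a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an intermittently powered node that spends every energy recharge either on sensing a new status update or on (re)transmitting the stored one through a memoryless erasure channel without feedback. Sensing and recharge times are independent, with general distributions of finite variance. We minimize the time-average age of information (AoI), with optional prices on the two operations, over all \textit{clockless} policies. These may use any memory and randomization but do not measure elapsed time. For deterministic durations they include all causal policies. We reduce the problem to minimizing an explicit function of one real variable $\sigma$ and prove that it is optimal to send the $i$th update $\lfloor i\sigma\rfloor-\lfloor(i-1)\sigma\rfloor$ times. Without prices, a fixed retransmission window is optimal for every sensing time distribution and erasure probability if and only if the variance of the recharge time is at most $3+2\sqrt2$ times the squared mean length of a transmission cycle. Poisson energy arrivals meet this condition. When it fails, there are parameters for which $\sigma$ is irrational and no finite-state clockless policy is optimal. For a node with a clock, we prove that a threshold policy with one additional state variable is optimal, and we bound the AoI saved by the clock uniformly in the erasure probability.
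\end{abstract}

\section{Introduction}

The age of information (AoI) is the time elapsed since the freshest update at a receiver was generated. Following \cite{kaul}, it has become a standard measure of timeliness. A survey is given in \cite{survey}.

In this paper, we study the \textit{intermittent status updating} problem of Ozel \cite{ozel} and Ozel and Rafiee \cite{source} in the absence of feedback. Each energy recharge pays for one sensing/computing (S/C) operation or one transmission (Tx), so the node must choose between repeating an aging update and spending time on a new one. With feedback, an age threshold minimizes average peak AoI \cite{source}. Without feedback, \cite{source} evaluates window based, probabilistic and threshold schemes and leaves optimality open, noting that the whole recharge history may matter. Minimizing the time-average AoI is left open in \cite{ozel} even without erasures. We take up the time-average AoI without feedback. Here the worth of one more copy depends on how stale the receiver is likely to be, and hence on how often every earlier update was sent. A batteryless node also loses track of time in an outage unless it has dedicated hardware \cite{hester,mtj}, so our main subject is policies that use no clock.

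Optimal choices between sensing and retransmission are known in slotted models with instantaneous feedback \cite{gong,bu1}, and \cite{bu2} gives a $4$-approximation under delayed feedback. Without feedback, \cite{feng,zhu} optimize the spacing of transmissions when a fresh update costs no time, and \cite{yates} optimizes a fixed amount of redundancy per update. The closest work is that of Wegener and Jorswieck \cite{wj}, where each update is sent once with a blocklength from a finite menu. They show that a constant blocklength can be suboptimal without feedback, and they give sufficient conditions for and against its optimality. Our model differs in that an update is delivered by its first unerased copy and durations are random. For this model we determine an optimal clockless schedule for all parameter values.

Our main result is the exact tradeoff between AoI and the mean number $\sigma$ of transmissions per update, over all clockless policies. It has two regimes, separated by the window $b^*$ that maximizes the delivery rate of distinct updates. Below $b^*$, the two windows adjacent to $\sigma$ should be interleaved as evenly as possible. Above $b^*$, they should be kept apart in long runs. We deduce a sharp condition for optimality of a fixed window. In particular, under the Poisson model of \cite{source}, no clockless policy has smaller average AoI than the best fixed window. With bursty energy or expensive transmissions, optimality can require an aperiodic schedule. For nodes with a clock, we obtain the form of an optimal policy and a lower bound, but not a closed form for the optimum.

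Evenly interleaved sequences, called mechanical or, when aperiodic, Sturmian, are known to minimize convex pair interactions and multimodular costs \cite{hubbard,hajek,agh}. They give rise to devil's staircases \cite{bak} and appear in Kalman filter scheduling \cite{dance}. We borrow the convexity argument of \cite{hubbard,hajek}. It does not apply to our cost directly, because each retransmission also delays all later updates. We make it apply below $b^*$ through a lower bound that is tight on two adjacent windows, and we use a potential function above $b^*$.

Section II describes the model. Section III solves the clockless problem and Section IV treats nodes with a clock. Section V gives numerical examples and Section VI concludes.

\section{The Model}

Whenever a recharge ends, the node must start one of two non-preemptive operations. An S/C operation lasts a random time $C\ge0$ and overwrites the single data buffer with an update stamped at the start of the operation. A Tx operation lasts a fixed time $D\ge0$. At its end, the buffered update is erased with probability $p\in(0,1)$ and delivered with probability $q=1-p$. The node never learns the outcome. Each operation is followed by a recharge of random length $I>0$. The S/C times, recharge times and erasures form independent i.i.d.\ sequences, and $C$ and $I$ have finite variances. In \cite{source}, $I$ is exponential with rate $\lambda$.

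An operation and the following recharge form a \textit{cycle}, of length $M=C+I$ or $Z=D+I$. We choose the time unit so that $\E[Z]=1$ and write
\[
s=\E[M],\quad v_s=\Var(M),\quad v_t=\Var(I),\quad g=D+\frac pq .
\]
The first cycle is an S/C cycle starting at time $0$. A \textbf{causal policy} chooses each operation from past actions, past durations and private randomness. A \textbf{clockless policy} uses only past actions and private randomness. The two classes coincide if $C$ and $I$ are deterministic. We assume no renewal structure or stationarity.

Let $\Delta(t)$ be the AoI at the receiver and $T_K$ the end of cycle $K$. Among the first $K$ cycles, let $n$ be the number of S/C cycles and $U=K-n$ the number of Tx cycles. Given prices $\alpha,\beta\ge0$, the cost of a policy $\pi$ is
\begin{equation}\label{cost}
J(\pi)=\limsup_{K\to\infty}\frac{\E\big[\int_0^{T_K}\Delta(t)\,dt+\alpha n+\beta U\big]}{\E[T_K]} .
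\end{equation}
For $\alpha=\beta=0$ this is the average AoI, in the ratio form used in \cite{sun}. Note that $\E[T_K]=\E[sn+U]$ is of order $K$.

We split the first $K$ cycles into $n$ blocks. Block $i$ consists of the $i$th S/C cycle and the $B_i\ge0$ Tx cycles that follow it, the last block being cut at cycle $K$. We call $B_i$ the \textit{window} of update $i$. With $L_i$ the duration of block $i$, define
\begin{equation}\label{rec}
y_1=\Delta(0),\qquad y_{i+1}=p^{B_i}y_i+L_i .
\end{equation}

\begin{Lemma}\label{lem:area}
For every causal policy,
\begin{align}
\E\int_0^{T_K}\!\Delta(t)\,dt={}&\E\sum_{i=1}^n\Big(sy_i+\frac{L_i^2}{2}\Big)\nonumber\\
&+g\,\E[T_K+y_1-y_{n+1}].\label{area}
\end{align}
If $J(\pi)<\infty$, then $\E[y_{n+1}]=O(\sqrt K)$ and $J(\pi)$ does not depend on the constant $\Delta(0)$.
\end{Lemma}
\begin{Proof}
At the start of a cycle, let $x$ be the age of the buffered update and $m$ the conditional mean of $\Delta$ given past actions, past durations and the private randomness. Erasures are independent of this information, so
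\begin{equation}\label{dyn}
(x,m)\mapsto\begin{cases}(M,\ m+M)&\text{under S/C},\\ (x+Z,\ pm+qx+Z)&\text{under Tx}.\end{cases}
\end{equation}
Hence $m=y_i$ at the start of block $i$, and $m-x=p^jy_i$ after $j$ of its transmissions.

The conditional mean area under $\Delta$ in an S/C cycle is $sm+\E[M^2]/2$. In a Tx cycle that starts at age $\Delta$, the area is $\Delta Z+Z^2/2$, reduced by $(\Delta-x)I$ upon delivery. Its conditional mean is
\begin{equation}\label{txarea}
x+\E[Z^2]/2+gq\,(m-x),
\end{equation}
because $1-q\E[I]=gq$. Over block $i$, the terms $M^2/2$ and $xZ+Z^2/2$ add up to $L_i^2/2$. The terms $q(m-x)$ add up to $(1-p^{B_i})y_i=L_i+y_i-y_{i+1}$. This gives (\ref{area}).

If $J(\pi)<\infty$, the mean area is $O(K)$. Since $\Delta$ has unit slope and only downward jumps, the area is at least $((\Delta(T_K)-\Delta(0))^+)^2/2$. Thus $\E[y_{n+1}]=\E[\Delta(T_K)]=O(\sqrt K)$. Let $\tau$ be the smaller of $T_K$ and the first delivery time. The area is also at least $\tau^2/2$, so $\E[\tau]=O(\sqrt K)$. Changing $\Delta(0)$ by $\delta$ changes the area by $\delta\tau$, which does not affect (\ref{cost}).
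\end{Proof}

\section{Average AoI Minimization without a Clock}

Under a clockless policy, the actions are independent of the sensing and recharge times. The mean $\bar y_i$ of $y_i$ given the actions therefore satisfies
\begin{equation}\label{recbar}
\bar y_{i+1}=p^{B_i}\bar y_i+s+B_i ,
\end{equation}
and $L_i^2$ has conditional mean $(s+B_i)^2+v_s+B_iv_t$. Put
\[
c=\beta+\frac{v_t}{2},\qquad \kappa=cs-\alpha-\frac{v_s}{2}.
\]
If $J(\pi)<\infty$, or if the windows and the $\bar y_i$ are bounded, Lemma~\ref{lem:area} gives
\begin{equation}\label{cost2}
J(\pi)=g+c+\limsup_{K\to\infty}\frac{\E\sum_{i=1}^n\big(s\bar y_i+\frac{(s+B_i)^2}{2}-\kappa\big)}{\E\sum_{i=1}^n(s+B_i)} .
\end{equation}
Thus the optimal schedule depends only on $s$, $p$ and $\kappa$.

For integers $b\ge0$ and $B\ge1$, define
\[
s_b=s-\sum_{j=1}^b(p^{-j}-1),\quad A_b=\frac1{qp^b},\quad r(B)=\frac{s+B}{1-p^B}.
\]
Here $r(B)$ is the mean time between deliveries of distinct updates under the fixed window $B$. Our analysis rests on the following inequality, valid for all integers $b,B\ge0$:
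\begin{equation}\label{secant}
s+B\ \ge\ s_b+A_b(1-p^B),
\end{equation}
with equality for $B\in\{b,b+1\}$. Equality at $B=b$ holds because $A_b(1-p^b)=\sum_{j=1}^bp^{-j}$. The rest follows since the increment of $B+A_bp^B$ from $B$ to $B+1$ is $1-p^{B-b}$, which has the sign of $B-b$.

For positive $B\in\{b,b+1\}$ we get $r(B)=A_b+s_b/(1-p^B)$. So for $b\ge1$, we have $r(b+1)<r(b)$ exactly when $s_b>0$. As $s_b$ decreases to $-\infty$, the smallest minimizer of $r$ is
\[
b^*=\min\{b:\ s_b\le0\}\ \ge\ 1 .
\]

Let $\varphi$ and $Q$ be the piecewise linear interpolations of $p^j$ and $(s+j)^2/2$ between the integers $j\ge0$. For $\sigma>0$ and $b=\lfloor\sigma\rfloor$, put $H(\sigma)=\sum_{k\ge0}\varphi(k\sigma)$ and
\[
Y(\sigma)=\begin{cases}A_b+s_bH(\sigma),&b<b^*,\\ (b+1-\sigma)r(b)+(\sigma-b)r(b+1),&b\ge b^*.\end{cases}
\]
Since $H(B)=1/(1-p^B)$ at integers, $Y$ is continuous and $Y(B)=r(B)$. Finally, let
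\begin{equation}\label{Jsig}
F=sY+Q,\qquad \cJ(\sigma)=g+c+\frac{F(\sigma)-\kappa}{s+\sigma}.
\end{equation}

A policy has \textit{mean window} $\sigma$ if $\E[U]/\E[n]\to\sigma$. The \textit{mechanical schedule} of slope $\sigma$ is
\[
B_i=\lfloor i\sigma\rfloor-\lfloor(i-1)\sigma\rfloor,\qquad i\ge1 .
\]
For integer $\sigma$ it is a fixed window. Our main result is as follows.

\begin{Theorem}\label{thm:main}
(a) For every $\sigma>0$, the minimum cost over clockless policies with mean window $\sigma$ is $\cJ(\sigma)$. If $\sigma\le b^*$ or $\sigma$ is an integer, the mechanical schedule attains it. Otherwise it is attained by alternating ever longer runs of the windows $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$.

(b) The minimum cost over all clockless policies is $\min_{\sigma>0}\cJ(\sigma)$. Some minimizer $\sigma^*$ is an integer or lies in $(0,b^*)$, and the mechanical schedule of slope $\sigma^*$ is optimal.
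\end{Theorem}

The converse comes from a bound that holds for every finite sequence of windows.

\begin{Lemma}\label{lem:lower}
$F$ is convex on $(0,\infty)$. Let $\bar y_1=r(b^*)$. For every supporting line $\ell$ of $F$ there is a constant $c_0$ such that, for all $n$ and all integers $B_1,\dots,B_n\ge0$,
\begin{equation}\label{lower}
\sum_{i=1}^n\Big(s\bar y_i+\frac{(s+B_i)^2}{2}\Big)\ge\sum_{i=1}^n\ell(B_i)-c_0(1+\bar y_{n+1}).
\end{equation}
\end{Lemma}
\begin{Proof}
$H$ is convex and decreasing, and $s_0>\dots>s_{b^*-1}>0$. Hence the slope of $Y$ is negative and nondecreasing on $(0,b^*)$. Beyond $b^*$ the slope is nonnegative. It is also nondecreasing there, because
\[
r(B)=\frac{s}{1-e^{-\mu B}}+\frac B2+\frac B2\coth\frac{\mu B}{2},\qquad \mu=\ln\frac1p,
\]
is convex in $B$. So $Y$ and $F$ are convex.

A supporting line at $\sigma$ is a convex combination of the two one-sided tangents there, and a tangent of $Q$ lies below $(s+B)^2/2$ at all integers $B\ge0$. It is therefore enough to prove
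\begin{equation}\label{lowerY}
\sum_{i=1}^n\bar y_i\ge\sum_{i=1}^n\ell_Y(B_i)-c_1(1+\bar y_{n+1})
\end{equation}
for a one-sided tangent $\ell_Y$ of $Y$ at $\sigma$. Let $[b,b+1]$ be the unit interval containing the points immediately on that side of $\sigma$.

\textit{Case 1: $b<b^*$.} By (\ref{recbar}) and (\ref{secant}),
\begin{equation}\label{shift}
\bar y_{i+1}-A_b\ \ge\ p^{B_i}(\bar y_i-A_b)+s_b .
\end{equation}
Since $s_b>0$, (\ref{secant}) at $B=b^*$ also gives $\bar y_1-A_b\ge s_b$. Put $U_{i,k}=B_{i-k}+\dots+B_{i-1}$, with $U_{i,0}=0$. By induction,
\begin{equation}\label{unroll}
\bar y_i\ \ge\ A_b+s_b\sum_{k=0}^{i-1}p^{U_{i,k}} .
\end{equation}
For $k\ge1$, let $-d_k<0$ be the derivative of $\varphi$ at $k\sigma$ on the chosen side, and let $d_0=0$. Convexity of $\varphi$ gives
\begin{equation}\label{tangent}
p^{U_{i,k}}\ \ge\ \varphi(k\sigma)-d_k(U_{i,k}-k\sigma).
\end{equation}
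Each window appears in at most $k$ of the sums $U_{i,k}$. With $U=\sum_{i\le n}B_i$, we obtain
\[
\sum_{i=k+1}^np^{U_{i,k}}\ge(n-k)\big(\varphi(k\sigma)+k\sigma d_k\big)-kd_kU .
\]
This also holds for $k\ge n$, when the left side is zero and the right side is nonpositive. The numbers $\varphi(k\sigma)$ and $d_k$ decay geometrically, and the chosen one-sided derivative of $H$ is $H'=-\sum_kkd_k$. Summing over $k\ge0$ gives
\[
\sum_{i=1}^n\sum_{k=0}^{i-1}p^{U_{i,k}}\ge nH(\sigma)+(U-n\sigma)H'-c_2,
\]
where $c_2=\sum_kk(\varphi(k\sigma)+k\sigma d_k)<\infty$. Together with (\ref{unroll}), this proves (\ref{lowerY}).

\textit{Case 2: $b\ge b^*$.} Write $\hat B=\max\{B,b^*\}$. The sequence $r(\hat B)$, $B\ge0$, is convex and agrees with $\ell_Y$ at $b$ and $b+1$. Hence $\ell_Y(B)\le r(\hat B)$ for all integers $B\ge0$. Define
\[
w(y)=\frac1{1-p^j}\quad\text{for } r(j)\le y<r(j+1),\ j\ge b^*,
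\]
and let $\Phi(y)=\int_{r(b^*)}^yw$.

Take $y\ge r(b^*)$ and an integer $B\ge0$. Since $b^*$ minimizes $r$, the next state satisfies
\[
y'=p^By+s+B\ \ge\ \tilde y:=p^By+(1-p^B)\,r(\hat B).
\]
The point $\tilde y$ lies between $y$ and $r(\hat B)$, so $y'\ge r(b^*)$. The function $w$ is at least $1/(1-p^{\hat B})$ to the left of $r(\hat B)$ and at most this value to the right. Therefore
\[
\Phi(y')-\Phi(y)\ge\frac{\tilde y-y}{1-p^{\hat B}}=\frac{1-p^B}{1-p^{\hat B}}\big(r(\hat B)-y\big).
\]
If $B\ge b^*$, the last fraction equals $1$. If $B<b^*$, it lies in $[0,1]$ and $r(\hat B)-y\le0$. In both cases,
\[
\Phi(y')-\Phi(y)\ \ge\ r(\hat B)-y\ \ge\ \ell_Y(B)-y .
\]
Summing over the blocks and using $0\le\Phi(y)\le y/q$ proves (\ref{lowerY}).
\end{Proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
By Lemma~\ref{lem:area}, we may take $\Delta(0)=r(b^*)$. For the lower bounds we may assume $J(\pi)<\infty$, so that the last term of (\ref{lower}) has mean $o(K)$.

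(a) Apply Lemma~\ref{lem:lower} with a supporting line at $\sigma$. Since $\E\sum_i\ell(B_i)=\E[n]\,\ell(\E[U]/\E[n])$, equation (\ref{cost2}) gives $J(\pi)\ge\cJ(\sigma)$.

Each proposed schedule uses only the windows $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$, so $(s+B_i)^2/2$ has average $Q(\sigma)$. It remains to check that $\bar y_i$ is bounded with average $Y(\sigma)$. For integer $\sigma$, we have $\bar y_i\to r(\sigma)$. Otherwise let $b=\lfloor\sigma\rfloor$.

If $b<b^*$, the mechanical schedule meets (\ref{shift}) with equality. It thus meets (\ref{unroll}) with equality up to a geometrically vanishing term. For each $k$, the sum $U_{i,k}$ takes only the values $\lfloor k\sigma\rfloor$ and $\lfloor k\sigma\rfloor+1$, with average $k\sigma$ over $i$. Hence $p^{U_{i,k}}$ has average $\varphi(k\sigma)$ and is at most $p^{k\sigma-1}$. Dominated convergence gives the average $A_b+s_bH(\sigma)$.

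If $b\ge b^*$, let round $j=1,2,\dots$ consist of $\lfloor j(b+1-\sigma)\rfloor$ windows $b$ followed by $\lfloor j(\sigma-b)\rfloor$ windows $b+1$. In each run $\bar y_i$ approaches $r(b)$ or $r(b+1)$ geometrically, so its average is $Y(\sigma)$.

(b) $\cJ$ is continuous. It tends to infinity as $\sigma\to\infty$ because of $Q$, and as $\sigma\to0$ because $H(\sigma)\ge1/(1-p^\sigma)$. So it has a minimizer $\sigma^*$. On each unit interval beyond $b^*$, it is a ratio of affine functions and hence monotone. We can thus take $\sigma^*$ to be an integer or smaller than $b^*$.

Put $j^*=\cJ(\sigma^*)-g-c$. By minimality, the line $\ell(\sigma)=\kappa+j^*(s+\sigma)$ supports $F$ at $\sigma^*$. Lemma~\ref{lem:lower} and (\ref{cost2}) give $J(\pi)\ge\cJ(\sigma^*)$ for every clockless policy, whether or not it has a mean window. Part (a) gives attainment. $\blacksquare$\medskip

The two regimes correspond to the sign of $s_b$. On sequences of the windows $b$ and $b+1$, (\ref{shift}) is an identity, and even interleaving minimizes the average of $\sum_kp^{U_{i,k}}$. It is therefore the best ordering when $s_b>0$ and the worst when $s_b<0$.

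\subsection{Window Based Retransmission}

The fixed window $B$ is the window based scheme of \cite{source} without its initial age test, which needs a clock. Its cost is
\begin{equation}\label{window}
\cJ(B)=g+\frac{s}{1-p^B}+\frac{s+B}{2}+\frac{v_s+2\alpha+B(v_t+2\beta)}{2(s+B)} .
\end{equation}
To decide when it is optimal, define
\[
\Gamma(\sigma\pm)=F(\sigma)-(s+\sigma)F'(\sigma\pm).
\]
A point $\sigma$ minimizes $\cJ$ exactly when the line through $(-s,\kappa)$ and $(\sigma,F(\sigma))$ supports $F$, that is, when
\begin{equation}\label{opt}
\Gamma(\sigma+)\le\kappa\le\Gamma(\sigma-).
\end{equation}
Since $d\Gamma=-(s+\sigma)\,dF'$, the function $\Gamma$ is nonincreasing. The term $\varphi(k\sigma)$ has a corner wherever $k\sigma$ is a positive integer, so $H$ has a corner at every positive rational. Hence on $(0,b^*]$, $F$ is strictly convex and $\Gamma$ is strictly decreasing.

\begin{Theorem}\label{thm:window}
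Fix $s$ and $\kappa$. If $\kappa\le s(s+1)/2$, then for every $p\in(0,1)$ a fixed window is optimal among clockless policies. If $\kappa>s(s+1)/2$, then every fixed window is strictly suboptimal on a nonempty open set of $p$, and for uncountably many $p$ the unique minimizer of $\cJ$ is an irrational number below $b^*$.
\end{Theorem}
\begin{Proof}
Let $1\le B\le b^*$ be an integer and $L=s+B$. We have $Q'(B-)=L-\frac12$ and $H'(B-)=-qp^{B-1}/(1-p^B)^2$. Substitution gives
\begin{align}
\Gamma(B-)={}&\frac{s(s+1)}2+\Big[\frac{sL}{p^{-B}-1}-\frac{B(B-1)}2\Big]\nonumber\\
&+\frac{sL\,s_{B-1}\,qp^{B-1}}{(1-p^B)^2}.\label{gamma}
\end{align}
Put $a=1/p$. The condition $s_{B-1}>0$ implies both
\begin{align*}
L&>\sum_{j=0}^{B-1}a^j=\frac{a^B-1}{a-1},\\
s&>\sum_{j=1}^{B-1}(a^j-1)\ge(a-1)\frac{B(B-1)}2 .
\end{align*}
Multiplying these shows that the bracket in (\ref{gamma}) is positive. Hence $\Gamma(b^*-)>s(s+1)/2$. If $\kappa\le s(s+1)/2$, then no $\sigma<b^*$ satisfies (\ref{opt}), and Theorem~\ref{thm:main} gives an integer minimizer.

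Now let $\kappa>s(s+1)/2$ and let $p$ range over $(1/(1+s),1)$. Then $s_1>0$, so $b^*\ge2$. By strict convexity of $F$, the function $\cJ$ has a unique minimizer $\hat\sigma(p)$ on $(0,2]$. It is continuous in $p$, because $F$ is jointly continuous in $(\sigma,p)$ and diverges as $\sigma\to0$ locally uniformly in $p$. If $\kappa\le\Gamma(2-)$, then $\hat\sigma=2$. If $\kappa>\Gamma(2-)$, then (\ref{opt}) shows that $\hat\sigma<2$ and that it is the unique minimizer on $(0,\infty)$.

By (\ref{gamma}), $\Gamma(2-)$ tends to $s(s+1)/2$ as $p\downarrow1/(1+s)$ and to infinity as $p\uparrow1$. So both cases occur, and $\hat\sigma$ takes every value in some interval $(\sigma_0,2)$. The set of $p$ with $1<\hat\sigma(p)<2$ is thus open and nonempty, and $\hat\sigma$ is irrational at uncountably many of its points.
\end{Proof}

\begin{Corollary}\label{cor}
Let $\alpha=\beta=0$. A fixed window minimizes average AoI over clockless policies for every $p$ and every finite-variance distribution of $C$ if and only if
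\[
\Var(I)\le(3+2\sqrt2)\,(D+\E[I])^2 .
\]
In particular, this holds for Poisson energy arrivals of any rate.
\end{Corollary}
\begin{Proof}
In our time unit, $2\kappa=(s-1)\Var(I)-\Var(C)$. This is nonpositive for $s\le1$. For $s>1$, the identity
\[
s(s+1)-(3+2\sqrt2)(s-1)=(s-1-\sqrt2)^2
\]
shows that $\Var(I)\le3+2\sqrt2$ implies $2\kappa\le s(s+1)$. If $\Var(I)$ is larger, the constant $C=1+\sqrt2-\E[I]>0$ gives $2\kappa>s(s+1)$. Theorem~\ref{thm:window} settles both directions. For exponential $I$, we have $\Var(I)=\E[I]^2\le1$.
\end{Proof}

\subsection{Finite-State and Probabilistic Retransmission}

We call a clockless policy \textit{finite-state} if its actions are a function of a finite time-homogeneous Markov chain that moves once per cycle. This includes all periodic schedules and retransmission with a fixed probability.

\begin{Theorem}\label{thm:stair}
Fix $s$ and $p$. For $\kappa>\Gamma(b^*-)$, the minimizer $\sigma^*(\kappa)$ of $\cJ$ is unique.

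(a) The function $\sigma^*$ is continuous and nonincreasing, with range $(0,b^*)$. It takes each rational value in this range on an interval of positive length, and it is rational for almost every such $\kappa$.

(b) If $\sigma^*(\kappa)$ is irrational, no finite-state policy is optimal among clockless policies.
\end{Theorem}
\begin{Proof}
(a) On $(0,b^*)$, $\Gamma$ decreases strictly from $+\infty$ to $\Gamma(b^*-)$. By (\ref{opt}), $\sigma^*$ is its generalized inverse, which is single-valued and continuous. On this range $F'$ is a locally uniformly convergent sum of step functions, and $dF'$ is purely atomic with atoms exactly at the rationals. The same holds for $d\Gamma$, so the jumps of $\Gamma$ fill its range up to a null set.

(b) Take $\sigma=\sigma^*$ and fix $k\ge1$. Whenever $|U_{i,k}-k\sigma^*|>1$, inequality (\ref{tangent}) has slack at least some $\varepsilon_k>0$. Keeping this slack in the proofs of Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}(b) shows that, under an optimal policy, the mean number of such $i\le n$ is $o(K)$.

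Consider a finite-state policy of finite cost and a recurrent class that it enters with positive probability. This class contains an S/C state, since otherwise the age would grow linearly in time. Choose a closed path of positive probability through that state. Repeating it produces periodic windows with a rational mean $\sigma'\ne\sigma^*$. For a large multiple $k$ of the period, enough repetitions give $U_{i,k}=k\sigma'$ with $|k\sigma'-k\sigma^*|>1$. The chain follows this finite path with positive frequency, so the policy is not optimal.
\end{Proof}

Since $\kappa$ increases linearly with $\beta$, part (a) describes a complete devil's staircase in the transmission price. It is present even when all durations are deterministic.

\section{The Case with a Clock}

We now allow all causal policies and denote the infimum of (\ref{cost}) by $J^*$.

\subsection{Threshold Based Retransmission}

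Besides the packet age $x$, the node needs to retain only one number from its history: the expected receiver age $m$ of (\ref{dyn}). The proof uses the standard vanishing discount method.

\begin{Theorem}\label{thm:thr}
There is a function $W:(0,\infty)\to[0,\infty]$ such that transmitting when $x\le W(m)$, and sensing otherwise, is optimal among causal policies.
\end{Theorem}
\begin{Proof}
Consider the dynamics (\ref{dyn}) on $[0,\infty)^2$ with stage costs
\begin{align*}
c_S&=sm+\E[M^2]/2+\alpha-J^*s,\\
c_T&=gq\,m+(1-gq)x+\E[Z^2]/2+\beta-J^*.
\end{align*}
By (\ref{txarea}), the mean total cost of $K$ cycles is the numerator of (\ref{cost}) minus $J^*\E[T_K]$. As $0<gq\le1$, the costs and transitions are affine and nondecreasing in $(x,m)$. Value iteration shows that for $\gamma\in(\frac12,1)$ the optimal $\gamma$-discounted cost $V_\gamma$ is finite, concave and nondecreasing.

Put $h_\gamma=V_\gamma-V_\gamma(0,0)\ge0$ and $\omega_\gamma=(1-\gamma)V_\gamma(0,0)$. The numbers $\omega_\gamma$ are bounded, since the costs are bounded below and the fixed window $1$ has bounded mean stage costs. Because $M,Z\ge I$, the Bellman equation at $(0,0)$ gives
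\[
\gamma\,\E[h_\gamma(I,I)]\le\omega_\gamma+J^*\max\{s,1\}.
\]
With $\delta=\E[I]$ we have $\Pr(I\ge\delta)>0$, so $h_\gamma(\delta,\delta)$ is bounded in $\gamma$. Concavity and monotonicity then give $h_\gamma(x,m)\le c_3(1+x+m)$ uniformly in $\gamma$.

A locally bounded family of concave functions has a subsequence converging on the interior of its domain. Along some $\gamma\to1$, we thus have $\omega_\gamma\to\omega$ and $h_\gamma\to h\ge0$ on $(0,\infty)^2$. Every next state lies in this set because $I>0$. By dominated convergence,
\begin{align}
\omega+h(x,m)=\min\big\{&c_S+\E\,h(M,m+M),\nonumber\\
&c_T+\E\,h(x+Z,pm+qx+Z)\big\}.\label{acoe}
\end{align}
For every $\varepsilon>0$, some policy has upper average stage cost below $\varepsilon$, by the definition of $J^*$. For sequences bounded below, upper Abel means do not exceed upper Ces\`aro means. Since $V_\gamma$ is smallest at $(0,0)$, it follows that $\omega\le0$.

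Choose a minimizing action in (\ref{acoe}) at every cycle after the first. Telescoping, with $h\ge0$ and $\omega\le0$, bounds the mean total stage cost from above uniformly in $K$. This policy therefore attains $J^*$. The first entry in (\ref{acoe}) does not depend on $x$, while the second is continuous and nondecreasing in $x$. Breaking ties in favor of Tx gives the threshold form.
\end{Proof}

\subsection{The Gain from a Clock}

We do not have a formula for $W$. The next result bounds what any use of a clock can achieve. Recall that $\mu=\ln(1/p)$.

\begin{Theorem}\label{thm:clock}
Let $\alpha=\beta=0$ and $b_0=\mu^{-1}\operatorname{arccosh}(1+s\mu)$. Every causal policy has average AoI at least
\[
J_0=g+\frac{s}{1-p^{b_0}}+\frac{s+b_0}{2}.
\]
The fixed window $\lceil b_0\rceil$ has average AoI at most
\begin{equation}\label{gap}
J_0+\frac12+\frac12\max\Big\{\frac{v_s}{s},\,v_t\Big\}.
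\end{equation}
\end{Theorem}
\begin{Proof}
The bound (\ref{gap}) follows directly from (\ref{window}). For the converse, let $G(\tau)=1/(e^\tau-1)$, $t=\mu b_0$, $\Lambda=s+b_0$ and $\theta=\Lambda/2+sG(t)$. Then $J_0=g+s+\theta$, and the choice of $b_0$ gives $\eta:=-G'(t)=1/(2s\mu)$. We claim that for all $L,\tau>0$,
\begin{equation}\label{key}
\frac{L^2}2+sLG(\tau)-\theta L+\frac\Lambda2\Big(s+\frac\tau\mu-L\Big)\ge0 .
\end{equation}
With $\xi=L/\Lambda$, the left side divided by $s\Lambda$ equals
\[
\frac{\Lambda}{2s}(\xi-1)^2+\big[\xi(G(\tau)-G(t))+\eta(\tau-t)\big].
\]
Let $\psi(\xi)$ be the minimum of the bracket over $\tau>0$. Since $G$ is convex and $-G'=G(1+G)$, the minimizer solves $\xi G(1+G)=\eta$. Hence
\[
\psi'(\xi)=\tfrac12\big(\sqrt{1+4\eta/\xi}-1\big)-G(t),
\]
which is convex in $\xi$. Also $\psi(1)=\psi'(1)=0$. Therefore
\[
\frac{\psi(\xi)}{(\xi-1)^2}=\int_0^1(1-u)\,\psi''\big(1+u(\xi-1)\big)\,du
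\]
is nondecreasing in $\xi$. Its limit at $\xi=0$ is at least $-\eta t$, because $\psi(\xi)\ge-\xi G(t)-\eta t$. So $\psi(\xi)\ge-\eta t(\xi-1)^2$. As $\eta t=b_0/(2s)\le\Lambda/(2s)$, the claim follows.

Let $\pi$ be causal with $J(\pi)<\infty$, and take $y_1=1$. Apply (\ref{key}) on each sample path with $L=L_i$ and $\tau=\mu B_i+\ln(y_{i+1}/y_i)$. By (\ref{rec}), $\tau>0$ and $L_iG(\tau)=y_{i+1}-L_i$. Summing over the blocks gives
\begin{align*}
\sum_{i=1}^n\Big(sy_{i+1}+\frac{L_i^2}2\Big)\ge{}&(s+\theta)T_K+\frac\Lambda2(T_K-sn-U)\\
&-\frac{\Lambda}{2\mu}\ln y_{n+1}.
\end{align*}
The second term on the right has mean zero. By Lemma~\ref{lem:area}, the logarithm and the replacement of $y_{i+1}$ by $y_i$ cost at most $O(\sqrt K)$ in the mean. Equation (\ref{area}) now gives $J(\pi)\ge g+s+\theta$.
\end{Proof}

For example, let energy arrivals be Poisson of rate $\lambda$ and let $\Var(C)\le\E[C]/\lambda$. The latter holds when S/C consists of fixed computing times and a fixed number of recharges. In the original time unit, a clock then saves at most $D/2+1/\lambda$ in average AoI, however large $p$ and $\E[C]$ are.

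\section{Numerical Results}

All values below come from the formulas above. We first take the parameters of \cite{source}: $D=1$, $\lambda=1$, $\E[C]=5$ and $p=0.2$. With $\Var(C)=60$, the optimal clockless policy sends every update twice and has average AoI $15.9$ in the original time unit. With deterministic $C$, it again sends every update twice and achieves $12.9$. By Theorem~\ref{thm:clock}, no causal policy goes below $12.58$. The bound is thus close for deterministic $C$, but it leaves more room for a clock when $\Var(C)$ is large.

Next let $s=4$ and $p=1/2$, so that $b^*=2$. Table~\ref{tab} lists some of the intervals (\ref{opt}). The optimal slope jumps from $3$ to $2$ at $\kappa=11$. In contrast, it passes through every real number between $2$ and $1$ as $\kappa$ goes from $49$ to $85$.

\begin{table}[h]
\centering
\caption{Optimal clockless schedules for $s=4$ and $p=1/2$}
\label{tab}
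\begin{tabular}{c|c|c}
$\sigma^*$ & One period of windows & Range of $\kappa$\\ \hline
$3$ & $3$ & $[-10.93,\ 11]$\\
$2$ & $2$ & $[11,\ 49]$\\
$5/3$ & $1,2,2$ & $[50.65,\ 54.04]$\\
$3/2$ & $1,2$ & $[54.88,\ 65.65]$\\
$4/3$ & $1,1,2$ & $[67.35,\ 74.17]$\\
$1$ & $1$ & $[85,\ 190]$\\
$1/2$ & $0,1$ & $[414,\ 558]$
\end{tabular}
\end{table}

The deterministic system $C=3.5$, $D=I=0.5$ with $\alpha=0$ and $\beta=16.25$ has $\kappa=65$. The windows $1$ and $2$ both cost $15.25$. Alternating them costs $15.04$, which is optimal among all causal policies. The gain from interleaving is modest in this example, as it is for the average AoI in \cite{wj}.

\section{Conclusions}

We solved the time-average AoI problem for a non-idling intermittent node with neither feedback nor a clock. A mechanical schedule is always optimal. Without prices it can be taken to be a fixed window whenever the recharge variance is below a sharp level, which includes Poisson energy arrivals. In general, no finite-state policy need be optimal. With a clock, a threshold on packet age that depends on the expected receiver age is optimal, and we bounded its gain in AoI. An explicit description of that threshold, and the exact optimum with idling or lossy acknowledgments, remain open.

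\end{document}
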